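# LOG-DENSITY DECONVOLUTION WITH VANISHING SINGULAR VALUES

Claude

*Autonomous unpublished manuscript*

We study circular deconvolution when some Fourier coefficients of the noise are zero. The surviving frequencies are assumed to form, up to finitely many exceptions, a periodic set with least period $m$, density $\alpha>0$ and no common divisor. The surviving coefficients decay at most exponentially. Uniform noise on a rational fraction of the circle is an example. Among densities whose logarithm is entire, $p$ is identifiable if no nontrivial rotation by a multiple of $2\pi/m$ fixes it. Analyticity in a fixed strip does not suffice. For log-densities in the Fourier ellipsoid with weights $(|\nu|!)^{2r}$, we obtain Kullback–Leibler risk bounds with matching exponents. Near an interior point whose logarithm is a trigonometric polynomial of degree $d\ge1$ prime to $m$, the minimax risk is $n^{-\kappa+o(1)}$, where $\kappa=\alpha(rd-1)_+/\{\alpha(rd-1)_++1\}$. The estimator attaining this rate has risk at most $n^{-1+o(1)}$ when $\log p$ contains infinitely many frequencies prime to $m$. If only finitely many coefficients of the noise vanish, the first at $\nu_0$, the minimax risk over the whole ellipsoid is $(\log n)^{-2r\nu_0+o(1)}$.

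*Key words and phrases.* Boxcar deconvolution, SVD, exponential family, identifiability, Borel's theorem, Wronskian, minimax lower bound.

**1. Introduction.** Let $Y_1,\dots,Y_n$ be independent copies of $X+Z$ modulo $2\pi$, where $X$ has an unknown density $p$ and $Z$ is an independent error with known distribution. The density of the observations is

$$Kp(y)=E\,p(y-Z). \tag{1}$$

The singular functions of $K$ are $e^{i\nu x}$, and its (complex) singular values are $\lambda_\nu=Ee^{-i\nu Z}$.

Koo and Chung [(1998); [KC] hereafter], building on Barron and Sheu (1991), expand $\log p$ in the singular functions and fit the resulting exponential family by matching moments. For circular deconvolution over Sobolev ellipsoids they prove that their rates are optimal. Their theory requires every $\lambda_\nu$ to be nonzero, and their Remark 4 explains that $p$ is otherwise not identifiable. Here we ask how far this requirement can be relaxed.

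If $\lambda_{\nu_0}=0$, the data cannot distinguish $p$ from $p+\varepsilon\cos\nu_0x$. This defeats every Fourier ellipsoid of densities, however smooth, and also the Sobolev ellipsoids of log-densities in [KC]. But the densities fitted in [KC] have a further property: they have no complex zeros. Adding a cosine destroys it. We show that, for this reason, a sufficiently smooth model for $\log p$ recovers the frequencies that $K$ annihilates, even when they are the large majority. We then find the statistical cost of recovering them.

For example, let $Z$ be uniform on half of the circle, so that every nonzero even frequency is lost. Let $\log p$ range over the ellipsoid with weights $(|\nu|!)^{2r}$, $r>1$. Near a nonuniform von Mises density in its interior, the minimax risk is

$$n^{-(r-1)/(r+1)+o(1)}.$$

If $\log p$ has infinitely many nonzero odd coefficients, the risk is at most $n^{-1+o(1)}$. Thus the simplest densities are the hardest to recover.

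Zeros in deconvolution have a substantial literature. On the real line, isolated zeros of the error characteristic function do not affect identifiability; see Devroye (1989), Hall and Meister (2007), Delaigle and Meister (2011) and Belomestny and Goldenshluger (2021). Meister (2007) uses compact support of $p$ to relax the nonvanishing condition further. On the circle, a zero removes a coordinate altogether. The closest work there is Johnstone and Raimondo (2004), who obtain minimax rates for uniform (boxcar) kernels of irrational width, where the singular values are small but nonzero. Another remedy is to observe several channels [De Canditiis and Pensky (2006)]. The wavelet log-density estimators of Antoniadis and Bigot (2006) and Bigot and Van Bellegem (2009) concern injective operators.

Missing frequencies can also be recovered for sparse or nearly black objects [Donoho and Stark (1989), Donoho, Johnstone, Hoch and Stern (1992)], whereas our densities are bounded away from zero. Gassiat, Le Corff and Lehéricy (2022) use entire characteristic functions for a different identifiability problem, that of unknown noise. We know of no earlier rates for recovering a smooth positive density through a single circular convolution with a nontrivial null space.

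The tools have classical sources. Identifiability is an application of the theorem of Borel (1897). Wronskians, logarithmic derivatives and the choice of a line of regular growth come from value distribution theory [Cartan (1933), Hayman (1964)]. The least favorable perturbations are of Hermite–Padé type [Mahler (1968)], and the passage from a modulus of continuity to a rate follows Donoho and Liu (1991). The main new step is Lemma 5, a stability inequality with a sharp exponent, which enters both the upper and the lower bound.

Section 2 gives the conditions on the noise and the identifiability theorem, and Section 3 defines the estimator. The polynomial rates are stated in Section 4. Section 5 treats the remaining regimes when the zeros are finite in number. All proofs are in Section 6.

**2. Circular deconvolution with zeros.** Integrals and $L_q$-norms refer to normalized Lebesgue measure on $\mathbb R/2\pi\mathbb Z$. Write $F[\nu]=\int F(x)e^{-i\nu x}$ and $\Lambda=\{\nu:\lambda_\nu\ne0\}$. Two conditions are assumed throughout.

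(A1) $\Lambda\ne\mathbb Z$, and outside some interval $[-\nu_1,\nu_1]$ the set $\Lambda$ coincides with a nonempty periodic set $\Lambda^*\subset\mathbb Z$ whose greatest common divisor is 1.

(A2) There are positive constants $c_1$ and $s$ such that $|\lambda_\nu|\ge c_1e^{-s|\nu|}$ for $\nu\in\Lambda$.

Let $m$ be the least period of $\Lambda^*$, and let $\alpha m$ be the number of residue classes modulo $m$ that it contains. Let $\nu_0$ be the least positive integer with $\lambda_{\nu_0}=0$. The case of finitely many zeros is $m=1$, or equivalently $\alpha=1$.

REMARK 1. If $Z$ is uniform on an arc of length $2\pi a/m$, where $0<a<m$ and $a$ is prime to $m$, then $|\lambda_\nu|=|\sin(\pi a\nu/m)|/|\pi a\nu/m|$. Both conditions hold, with $\alpha=1-1/m$. They also hold for the error density proportional to $4+\sum_{\nu\equiv\pm1\ (\mathrm{mod}\ m)}\nu^{-2}e^{i\nu x}$, $m\ge5$. Here $\alpha=2/m$ can be arbitrarily small.

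*The degree of a density.* Put $\tau_jF(x)=F(x+2\pi j/m)$ and $\deg F=\sup\{\nu\ge1:F[\nu]\ne0\}$, with $\sup\emptyset=0$. For $f=\log p$, define

$$\mathscr H(f)=\{f,\ f-\tau_1f,\ \dots,\ f-\tau_{m-1}f\},\qquad d(p)=\min_{h\in\mathscr H(f)}\deg h. \tag{2}$$

When $m=1$, $d(p)$ is the degree of $\log p$. When $m\ge2$, $d(p)\ge1$ means that $\tau_jp\ne p$ for $0<j<m$. If $f[d]\ne0$ for some $d\geq1$ prime to $m$, then $d(p)\ge d$.

THEOREM 1. *Let $p$ be a density whose logarithm extends to an entire function.*

(a) *Suppose that $d(p)\ge1$ or $m=1$. If $\tilde p$ is a density with entire logarithm and $K\tilde p=Kp$, then $\tilde p=p$.*

(b) *For each $\sigma<\infty$ there are densities $p_\varepsilon\ne p$ with $Kp_\varepsilon=Kp$ whose logarithms are holomorphic on $|\operatorname{Im}z|\le\sigma$ and converge uniformly there to $\log p$.*

REMARK 2. By (b), identifiability fails in every ellipsoid of log-densities whose weights grow at most exponentially. In particular, Remark 4 of [KC] is correct for the classes used there. The proviso in (a) cannot simply be dropped: for the uniform noise of Remark 1, every density of period $2\pi/m$ has $Kp=1$.

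**3. Log-density estimation from the surviving moments.**

3.1. *Smoothness class.* For $r,M>0$, let $\mathscr P=\mathscr P(r,M)$ consist of the densities $p=e^f$ with

$$\sum_{\nu\ne0}(|\nu|!)^{2r}\,|f[\nu]|^2\le M. \tag{3}$$

This class is compact in the supremum norm, and closed sets and neighborhoods are taken relative to $\mathscr P$ in that norm. We call $p$ *interior* if (3) is strict. Each member of the trigonometric exponential families of [KC] is interior when $M$ is large enough.

3.2. *Definition of the estimator.* Let $\bar\psi_\nu=n^{-1}\sum_je^{-i\nu Y_j}$ and

$$N_n=\Big\lceil\frac{2\log n}{r\log\log n}\Big\rceil,\qquad\text{so that}\qquad N_n^{-rN_n}\le(N_n!)^{-r}=O(n^{-1}). \tag{4}$$

Define $\hat p_n$ to be a measurable minimizer of

$$\sum_{0<|\nu|\le n}\nu^{-2}\,\big|\bar\psi_\nu-\lambda_\nu\tilde p[\nu]\big|^2 \tag{5}$$

over the compact set of $\tilde p\in\mathscr P$ with $\deg\log\tilde p\le N_n$. Thus $\hat p_n$ belongs to an exponential family of [KC]. The parameters at the missing frequencies are kept, and they are determined by fitting more moments than there are parameters. The estimator uses $r$ and $M$, but not $d(p)$.

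REMARK 3. Nonlinearity is essential. Suppose that $p[\nu_0]$ is estimated by an average $n^{-1}\sum_jh_n(Y_j)$, as with kernel and orthogonal series methods. Its mean under $p(\cdot+t)$, as a function of $t$, has no component at frequency $\nu_0$. The target is $e^{i\nu_0t}p[\nu_0]$, so the maximal bias over rotations of $p$ is at least $|p[\nu_0]|$.

**4. Asymptotic results.** Write $D(p\|\tilde p)=\int p\log(p/\tilde p)$. For $\mathscr U\subset\mathscr P$, let

$$R_n(\mathscr U)=\inf_{\check p_n}\ \sup_{p\in\mathscr U}E_pD(p\|\check p_n),$$

where the infimum is over all density estimators. Define $\kappa(\infty)=1$ and

$$\kappa(d)=\frac{\alpha(rd-1)_+}{\alpha(rd-1)_++1},\qquad d=1,2,\dots. \tag{6}$$

THEOREM 2. *Let $1\le d\le\infty$, and let $\mathscr C$ be a closed subset of $\mathscr P$ on which $d(p)\ge d$. Then*

$$\sup_{p\in\mathscr C}E_p\big\{D(p\|\hat p_n)+\|\log p/\hat p_n\|_\infty^2\big\}\le n^{-\kappa(d)+o(1)}.$$

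In particular, the risk is at most $n^{-1+o(1)}$ at every $p\in\mathscr P$ whose logarithm contains infinitely many frequencies prime to $m$. This holds for all $r>0$ and $\alpha>0$.

For $1\le d<\infty$, call $p$ *regular of degree $d$* in either of two cases:

- $m=1$ and $\deg\log p=d$;
- $m\ge2$, $d$ is the largest frequency of $\log p$ not divisible by $m$, and $d$ is prime to $m$.

In both cases $d(p)=d$. If $m$ is 1 or a prime, every density with $1\le d(p)<\infty$ is regular.

THEOREM 3. *Let $p_0$ be interior and let $\mathscr U$ be any neighborhood of $p_0$. Then $\liminf nR_n(\mathscr U)>0$. If $p_0$ is regular of degree $d$, then*

$$R_n(\mathscr U)\ge n^{-\kappa(d)-o(1)}.$$

Since $\{p:d(p)\ge d\}$ is open for finite $d$, the two theorems combine as follows.

COROLLARY. *We have $R_n(\mathscr U)=n^{-\kappa(d)+o(1)}$, and $\hat p_n$ attains this rate, in each of these cases*:

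(i) *$\mathscr U$ is a sufficiently small neighborhood of an interior density that is regular of degree $d$*;

(ii) *$\mathscr U=\{p\in\mathscr P:|(\log p)[d]|\ge c\}$, where $d\geq1$ is prime to $m$, $c>0$ and $2c^2(d!)^{2r}<M$.*

For the lower bound in (ii), take $p_0$ proportional to $\exp(2c'\cos dx)$ with $c'$ slightly larger than $c$.

REMARK 4. The exponent does not involve $s$. Its place as the measure of ill-posedness is taken by the proportion $\alpha$ of surviving frequencies. For composite $m$ and nonregular densities of finite degree, we do not claim that Theorem 2 is sharp.

**5. More results for finitely many zeros.** When $m=1$ the whole ellipsoid is identifiable, and the regimes without a polynomial rate can also be described.

THEOREM 4. *Suppose that only finitely many singular values vanish.*

(a) *$R_n(\mathscr P)=(\log n)^{-2r\nu_0+o(1)}$.*

(b) *If $p_0$ is interior and $\deg\log p_0=d$, where $1\le d\le1/r$, then every sufficiently small neighborhood $\mathscr U$ of $p_0$ satisfies*

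$$R_n(\mathscr U)=\exp\{-(\log n)^{rd+o(1)}\}.$$

*The estimator $\hat p_n$ attains both rates.*

REMARK 5. The lower bound in (a) comes from the uniform density. As the degree of $\log p_0$ increases, the local rate is logarithmic at $d=0$, intermediate for $0<rd\le1$, and $n^{-1+1/(rd)+o(1)}$ for $rd>1$.

**6. Proofs.** Functions are $2\pi$-periodic and entire unless stated otherwise. A function is *real* if it is real on the real axis. The constant $C$ may change from line to line, and $\partial=d/dz$. Put

$$|F|_y=\max_x|F(x+iy)|.$$

By the three lines theorem, $\log|F|_y$ is convex in $y$. For real $F$ it is even, hence nondecreasing for $y\ge0$, and $|F[\nu]|\le e^{-|\nu|y}|F|_y$. A trigonometric polynomial of degree at most $k$ satisfies

$$|F|_v\le e^{k(v-u)}|F|_u,\qquad v\ge u. \tag{7}$$

Since $e^{\nu y}(\nu!)^{-r}\le2^{-\nu}\exp\{r(2e^y)^{1/r}\}$, every $f=\log p$ with $p\in\mathscr P$ satisfies

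$$\log^+|f|_y\le Ce^{y/r},\qquad y\ge0. \tag{8}$$

Thus $p$ and $1/p$ are bounded on each fixed strip, uniformly over $\mathscr P$. For $p,\tilde p\in\mathscr P$ and $g=\log(\tilde p/p)$, it follows that

$$D(p\|\tilde p)=\int p\,(e^g-1-g)\le C|g|_0^2. \tag{9}$$

Finally, let $\omega=e^{2\pi i/m}$ and $\Pi_l=m^{-1}\sum_{j=0}^{m-1}\omega^{-lj}\tau_j$. This is the projection onto the frequencies congruent to $l$ modulo $m$.

6.1. *Proof of Theorem* 1. Borel's theorem states that if $g_1,\dots,g_k$ are entire, not necessarily periodic, and no difference $g_i-g_j$ with $i\ne j$ is constant, then $e^{g_1},\dots,e^{g_k}$ are linearly independent over $\mathbb C$ [Borel (1897); Lang (1987), Chapter VII].

For (a), write $p=e^f$ and $\tilde p=e^{\tilde f}$, and suppose that $d(p)\ge1$. For $l\in\Lambda^*$, the function $\Pi_l(p-\tilde p)$ is a trigonometric polynomial. This gives a linear relation among the exponentials of $\tau_jf$, $\tau_j\tilde f$ and finitely many $i\nu z$. None of the functions $f-\tau_jf$, $0<j<m$, or $f-i\nu z$ is constant. The term $e^f$ can therefore cancel only if some $f-\tau_j\tilde f$ is constant. Both densities integrate to 1, so $\tilde p=\tau_kp$ for some $k$.

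Now $(1-\omega^{lk})\Pi_lp$ is a trigonometric polynomial. By Borel's theorem again, $\Pi_lp$ is not one. Hence $\omega^{lk}=1$ for all $l\in\Lambda^*$, and (A1) gives $\omega^k=1$, that is, $\tilde p=p$. If $m=1$ and $d(p)=0$, then $p$ is uniform, and a nonuniform $\tilde p$ is excluded by exchanging the two densities.

For (b), take $p_\varepsilon=p+\varepsilon\cos\nu_0x$ and note that $\cos(\nu_0z)/p(z)$ is bounded on the strip. □

6.2. *Technical lemmas.* We first show that the surviving coefficients are estimated almost at the parametric rate. Define

$$\delta(p,\tilde p)=\sum_{\nu\in\Lambda}e^{|\nu|}\,|p[\nu]-\tilde p[\nu]|.$$

LEMMA 1. $\sup_{p\in\mathscr P}E_p\delta(p,\hat p_n)^2\le n^{-1+o(1)}$.

PROOF. Truncate $\log p$ at degree $N_n$ and renormalize. The result is admissible in (5), and by (4) it is uniformly within $C/n$ of $p$. Also $E_p|\bar\psi_\nu-\lambda_\nu p[\nu]|^2\le1/n$. Put

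$$\Delta^2=\sum_{\nu\ne0}\nu^{-2}|\lambda_\nu|^2\,|p[\nu]-\hat p_n[\nu]|^2.$$

The terms with $|\nu|>n$ contribute at most $8/n$, so the triangle inequality gives $E_p\Delta^2\le C/n$.

For $\nu\in\Lambda$, (A2) bounds $|p[\nu]-\hat p_n[\nu]|$ by $Ce^{(s+1)|\nu|}\Delta$. By (8), it is also at most $C_ye^{-y|\nu|}$ for each $y>0$. Take the geometric mean of these bounds with weights $1-\eta$ and $\eta$, and choose $y=(s+3)/\eta$. This yields $\delta(p,\hat p_n)\le C_\eta\Delta^{1-\eta}$ for every $0<\eta<1$. Jensen's inequality finishes the proof. □

In Lemmas 2–5, all functions and the height $y\ge0$ may depend on a parameter $L$ that tends to infinity along a sequence. Let

$$\mathscr R=\{z:0\le\operatorname{Re}z\le2\pi,\ |\operatorname{Im}z-y|\le1\}.$$

We use three terms, all relative to the height $y$:

- $F$ is *tame* if $\log|F|\le O(L)$ on a strip $|\operatorname{Im}z-y|\le\rho$ with $\rho\to\infty$;
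- $F$ is *moderate* if it is tame and $\log|F|_y\ge-O(L)$;
- $F$ is *large* if it is tame and $|F|\ge L/2$ on a subset of $\mathscr R$ whose area is bounded away from zero.

Sums, products and derivatives of tame functions are tame.

LEMMA 2. (i) *If $F$ is tame and $\log|F|_u\ge-O(L)$ for some $u$ with $|u-y|\le1$, then $\log|F|_v=\log|F|_y+o(L)$ uniformly for $|v-y|\le8$. In particular, $F$ is moderate.*

(ii) *If $A$ and $B$ are moderate and $h$ is large, then $V=A'B-AB'+hAB$ is moderate, and*

$$\log|V|_y\ge\log|A|_y+\log|B|_y-o(L).$$

PROOF. The convex function $\phi(v)=\log|F|_v$ is at most $CL$ for $|v-y|\le\rho$. For $|v-y|\le\rho/2$ we have $\phi(v)\ge2\phi(u)-\phi(2u-v)\ge-CL$. Its slopes on $[y-8,y+8]$ are therefore $O(L/\rho)$, which proves (i).

Now let $F$ be moderate, and let $z_0$ be a point on $\operatorname{Im}z=y$ where $|F|=|F|_y$. Write $\mathbb D_a$ for the disc of radius $a$ about $z_0$. By (i), there is $t=o(L)$, $t\ge1$, such that

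$$w=t+\log|F|_y-\log|F|$$

is nonnegative on $\mathbb D_8$. It is superharmonic and $w(z_0)=t$, so $\iint_{\mathbb D_4}w\le16\pi t$.

By the Poisson–Jensen formula, $w=w_0+\sum_\zeta\mathcal G(\cdot,\zeta)$. Here $w_0\ge0$ is harmonic, $\mathcal G$ is the Green function of $\mathbb D_8$, and $\zeta$ runs over the zeros of $F$ in that disc. Harnack's inequality gives $|\nabla w_0|\le Cw_0(z_0)$ on $\mathbb D_4$. We also have

$$\iint_{\mathbb D_4}|\nabla\mathcal G(\cdot,\zeta)|\le C\,\mathcal G(z_0,\zeta).$$

For $\zeta\notin\mathbb D_6$ this is again Harnack's inequality. For $\zeta\in\mathbb D_6$ the left side is bounded and $\mathcal G(z_0,\zeta)\ge\log(4/3)$. Summing, we obtain $\iint_{\mathbb D_4}|F'/F|\le Ct$.

The disc $\mathbb D_4$ contains a horizontal translate of $\mathscr R$. By periodicity and Markov's inequality, outside a subset of $\mathscr R$ of area $o(1)$,

$$\log|F|\ge\log|F|_y-\sqrt{tL},\qquad|F'/F|\le\sqrt{tL}=o(L). \tag{10}$$

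Hence there is a point of $\mathscr R$ at which $|h|\ge L/2$ and (10) holds for both $A$ and $B$. At this point $|V|=|AB|\,|h+A'/A-B'/B|\ge|AB|$. Applying (i) to $V$ gives (ii). □

LEMMA 3. *Let $A_0,\dots,A_{m-1}$ be moderate. Let $\varphi_0,\dots,\varphi_{m-1}$ be tame, with $\log^+|\varphi_j|=o(L)$ on $\mathscr R$, and suppose that $\varphi_j'-\varphi_k'$ is large for $j\ne k$. Let $W$ be the Wronskian of the functions $A_je^{\varphi_j}$, divided by $\exp\sum_j\varphi_j$. Then*

$$\log|W|_y=\sum_j\log|A_j|_y+o(L).$$

PROOF. Define $W_I$ in the same way for each subset $I$ of the indices, with $W_\emptyset=1$. Then $W_I=\det\{(\partial+\varphi_j')^lA_j\}_{j\in I,\,0\le l<|I|}$ is tame. Cauchy's estimates and Lemma 2(i) give

$$\log|W_I|_y\le\sum_{j\in I}\log|A_j|_y+o(L). \tag{11}$$

We prove the reverse inequality by induction on $|I|$. It is trivial for $|I|\le1$. For distinct $j,k\notin I$, put $A=W_{I\cup\{j\}}$ and $B=W_{I\cup\{k\}}$. Jacobi's identity for Wronskians reads

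$$\pm W_{I\cup\{j,k\}}W_I=A'B-AB'+(\varphi_j'-\varphi_k')AB.$$

By the induction hypothesis, $A$ and $B$ are moderate. Lemma 2(ii) gives

$$\log|W_{I\cup\{j,k\}}|_y\ge\log|A|_y+\log|B|_y-\log|W_I|_y-o(L).$$

The induction hypothesis and (11) complete the step. □

LEMMA 4. *Fix $\eta>0$ and an integer $J$. Let $h_1,\dots,h_J$ be real, let $y_1\ge0$ and let $y_2\ge y_1+\eta\log L$. Suppose that $|h_j|_{y_1}\ge eL$ and $\log|h_j|_{y_2}\le L$ for all $j$. Then there is $y\in[y_1,y_2]$ such that each set $\{z\in\mathscr R:|h_j(z)|\ge L\}$ has area bounded away from zero.*

PROOF. On $[y_1,y_2]$, the functions $\Phi_j(u)=\log(|h_j|_u/L)$ are nondecreasing with values in $[1,L]$. The total increase of $\sum_j\log\Phi_j$ is at most $J\log L$. For large $L$, some unit subinterval $[y,y+1]$ therefore has $\Phi_j(y+1)\le e^{2J/\eta}\Phi_j(y)$ for every $j$.

Apply the mean value inequality to the subharmonic function $\log^+(|h_j|/L)$, on the unit disc about a maximum point of $|h_j|$ on $\operatorname{Im}z=y$. It shows that $|h_j|\ge L$ on a part of this disc of area at least $\pi\Phi_j(y)/\Phi_j(y+1)\ge\pi e^{-2J/\eta}$. The result follows by periodicity. □

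6.3. *The stability inequality.* Put

$$H=r\log\{L/(\log L)^2\}.$$

Then (8) gives

$$\log^+|f|_{H+1}=O\{L/(\log L)^2\}. \tag{12}$$

We shall use the following quantitative form of $d(p)\ge d$:

$$\sup_{\nu\ge d}|h[\nu]|\ge c_0>0\qquad\text{for every }h\in\mathscr H(f). \tag{13}$$

LEMMA 5. *Let $d<\infty$ and $rd>1$. Let $f$ and $G$ be real, with $f$ satisfying (8) and (13) with fixed constants. Suppose that, for constants $a,b,c\ge0$,*

$$\log|G|_H\le o(L),\qquad\log|G|_0\le-aL+o(L),\qquad\log|G|_{(\log L)/d}\ge-cL-o(L)$$

*and*

$$\sum_{\nu\in\Lambda^*,\ |\nu|>\nu_1}e^{|\nu|}\,|(e^fG)[\nu]|\le e^{-bL+o(L)}. \tag{14}$$

*Then*

$$c\ge\Big(1-\frac1{rd}\Big)\{\alpha b+(1-\alpha)a\}. \tag{15}$$

PROOF. Let $T=\prod_{|\nu|\le\nu_1}(\partial-i\nu)$. Then $T(e^fG)=e^fA$, where

$$A=\prod_{|\nu|\le\nu_1}(\partial+f'-i\nu)\,G.$$

Let $W$ be the Wronskian of $\tau_j(e^fA)$, $0\le j<m$, divided by $\exp\sum_j\tau_jf$. We estimate $W$ on three lines.

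*The top line.* The function $W$ is a fixed polynomial in translates of $f$, $G$ and their derivatives. By (12) and Cauchy's estimates,

$$\log|W|_{H-1}\le o(L). \tag{16}$$

*The real line.* Since $\tau_j=\sum_l\omega^{lj}\Pi_l$, the Wronskian above is a constant multiple of the Wronskian of $\Pi_lT(e^fG)$, $0\le l<m$. The operator $T$ removes the frequencies $|\nu|\le\nu_1$. For the $\alpha m$ classes $l$ in $\Lambda^*$, (14) therefore bounds the corresponding column by $e^{-bL+o(L)}$. Each other column is bounded by $C|G|_1$, and convexity between the heights $0$ and $H$ gives $\log|G|_1\le-aL+o(L)$. As $f$ is bounded on the real line,

$$\log|W|_0\le-m\{\alpha b+(1-\alpha)a\}L+o(L). \tag{17}$$

*The middle line.* Fix $0<\eta<r-1/d$. By (13), $|h'|_u\ge c_0e^{du}$ for $h\in\mathscr H(f)$ and $u\geq0$. Apply Lemma 4 to these derivatives, with $y_1=(\log L)/d+C$ and $y_2=y_1+\eta\log L$. At the resulting height $y$ we have $H-y\to\infty$. All the functions $f'-i\nu$, $|\nu|\le\nu_1$, and $\tau_jf'-\tau_kf'$, $j\ne k$, are then large.

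Since $G$ is real, $\log|G|_y\ge-cL-o(L)$, so $G$ is moderate. Repeated use of Lemma 2(ii) with $B=1$ shows that $A$ is moderate and satisfies the same lower bound. By Lemma 3,

$$\log|W|_y\ge-mcL-o(L). \tag{18}$$

Finally, $y/(H-1)\le1/(rd)+\eta/r+o(1)$. Convexity and (16)–(18) give

$$c\ge\Big(1-\frac1{rd}-\frac\eta r\Big)\{\alpha b+(1-\alpha)a\}.$$

Let $\eta\to0$. □

6.4. *Proof of Theorem* 2. The case $d=\infty$ follows from the finite cases, and the case $rd\le1$ from the boundedness of the loss. Suppose that $d<\infty$ and $rd>1$. By compactness, (13) holds uniformly on $\mathscr C$. We claim that, for each $0<\kappa'<\kappa(d)$,

$$|\log(\tilde p/p)|_0\le C\,\delta(p,\tilde p)^{\kappa'},\qquad p\in\mathscr C,\ \tilde p\in\mathscr P. \tag{19}$$

Otherwise there is a sequence of pairs, the $j$th of which has $|g|_0>j\,\delta(p,\tilde p)^{\kappa'}$, where $g=\log(\tilde p/p)$. Since $g$ is bounded, $\delta(p,\tilde p)\to0$. Compactness and Theorem 1(a) then force $|g|_0\to0$. Define $L$ by $|g|_0=e^{-L}$. Convexity and (12) give

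$$\log|g|_H\le-\frac L{H+1}+O\Big\{\frac L{(\log L)^2}\Big\}\to-\infty.$$

Thus $G=e^g-1$ satisfies $|G|_H\le1$ eventually, and $|G|_0\sim e^{-L}$. Moreover $pG=\tilde p-p$. Lemma 5 applies with $f=\log p$, $a=c=1$ and $b=1/\kappa'$. Rearranging (15) gives

$$\frac1{\kappa'}\le1+\frac1{\alpha(rd-1)}=\frac1{\kappa(d)},$$

a contradiction. This proves (19). The theorem follows from (9), Lemma 1 and Jensen's inequality. □

6.5. *Proof of Theorem* 3. The first lemma converts a perturbation that is small on a strip into an alternative inside the ellipsoid. Put $H_n=r\log N_n$.

LEMMA 6. *For each interior $p_0$ there is $\varepsilon_0>0$ with the following property. Suppose that real functions $G=G_n$ satisfy, for large $n$,*

$$\int p_0G=0,\qquad|G|_{H_n}\le\varepsilon_0,\qquad\|K(p_0G)\|_2^2=O(n^{-1}),$$

*and that $|G|_0\to0$ and $n\|G\|_1\to\infty$. Then every neighborhood $\mathscr U$ of $p_0$ has $R_n(\mathscr U)\ge C^{-1}\|G\|_1^2$ for large $n$.*

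PROOF. Take $\varepsilon_0\le1/2$. On $|\operatorname{Im}z|\le H_n$, the function $g=\log(1+G)$ is holomorphic and bounded by $2\varepsilon_0$. Let $g^*$ be its Fourier sum of degree $N_n$. Parseval's identity on the lines $\operatorname{Im}z=\pm H_n$ gives

$$\sum_{\nu\neq0}(|\nu|!)^{2r}|g^*[\nu]|^2\le\sum_\nu N_n^{2r|\nu|}|g[\nu]|^2\le8\varepsilon_0^2.$$

Also $|g-g^*|_0\le CN_n^{-rN_n}\le C/n$. For small $\varepsilon_0$, the density $\tilde p$ proportional to $p_0e^{g^*}$ therefore lies in $\mathscr P$. Since $\int p_0e^g=1$, it satisfies

$$|\tilde p-p_0-p_0G|_0\le C/n.$$

Hence, for large $n$, $\tilde p\in\mathscr U$ and $\|\tilde p-p_0\|_1\ge C^{-1}\|G\|_1$.

Because $Kp_0\ge\min p_0$, we have $nD(K\tilde p\|Kp_0)\le Cn\|K(\tilde p-p_0)\|_2^2\le C$. Every test between the two hypotheses thus has maximal error probability at least $e^{-C}/4$ [Tsybakov (2009), Theorem 2.2]. The two-point argument and Pinsker's inequality $D(p\|\check p)\ge\frac12\|p-\check p\|_1^2$ give the result. □

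LEMMA 7. *Let $p_0$ be regular of degree $d$. Put $L=k\log k$ and $u=(\log k)/d$. There are real trigonometric polynomials $\Gamma_k$ of degree at most $k$ such that $\int p_0\Gamma_k=0$ and, as $k\to\infty$,*

$$e^{-o(L)}\le|\Gamma_k|_0\le|\Gamma_k|_u\le e^{o(L)},\qquad\|K(p_0\Gamma_k)\|_2\le e^{-L/(\alpha d)+o(L)}.$$

PROOF. *Case $m=1$.* Let $\Gamma=\cos(\nu_0x)/p_0$, so that $\int p_0\Gamma=0$ and $K(p_0\Gamma)=0$. Since $|\log p_0|_u\le Ck$, we have $|\Gamma|_u\le e^{Ck}$. The Fourier sum of $\Gamma$ of degree $k$ is therefore at most $e^{O(k)}$ at height $u$, and it is within $e^{-L/d+O(k)}$ of $\Gamma$ on the real line. Subtract its mean under $p_0$ to obtain $\Gamma_k$.

*Case $m\ge2$.* Write $\log p_0=f+f^\circ$, where $f^\circ$ contains the frequencies divisible by $m$. Then $f$ is a trigonometric polynomial of degree $d$, and it satisfies (13) because $d$ is prime to $m$. Impose the conditions

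$$(e^f\Gamma_k)[\nu]=0\quad(\nu\in\Lambda^*,\ |\nu|\le J),\qquad(p_0\Gamma_k)[\nu]=0\quad(|\nu|\le\nu_1).$$

Since $\Lambda^*$ is symmetric, these are $2\alpha J+O(1)$ real linear equations in $2k+1$ real unknowns. For a suitable $J=k/\alpha-O(1)$ they have a nonzero solution, which we normalize by $|\Gamma_k|_u=1$.

All coefficients satisfy $|(e^f\Gamma_k)[\nu]|\le e^{Ck-|\nu|u}$. Consequently

$$\sum_{\nu\in\Lambda^*}e^{|\nu|}\,|(e^f\Gamma_k)[\nu]|\le e^{-L/(\alpha d)+O(k)}. \tag{20}$$

Multiplication by $e^{f^\circ}$ commutes with each $\Pi_l$, and $\Lambda\subset\Lambda^*\cup[-\nu_1,\nu_1]$. Hence (20) implies the asserted bound on $\|K(p_0\Gamma_k)\|_2$.

It remains to bound $|\Gamma_k|_0$ from below. Suppose that $|\Gamma_k|_0\le e^{-a'L}$ along a subsequence, with $a'>0$. The polynomial $f$ satisfies (8) for every $r$, so we may use Lemma 5 with $2/d$ in place of $r$. Take $G=e^{-L/d}\Gamma_k$. Then $H\le2u$, and (7) gives $|G|_H\le1$. The other hypotheses hold with

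$$a=\frac1d+a',\qquad b=\frac1d+\frac1{\alpha d},\qquad c=\frac1d.$$

Inequality (15) becomes $1/d\ge1/d+(1-\alpha)a'/2$. This is impossible, since $\alpha<1$. □

PROOF OF THEOREM 3. For the first assertion, apply Lemma 6 to $G=n^{-1/2}(\cos x-\int p_0\cos)$.

For the second, put $\beta=(r-1/d)_+$ and fix $0<\eta<1/(\alpha d)$. Choose $k$ so that $L=k\log k$ satisfies

$$2\{\beta+1/(\alpha d)\}L\sim\log n.$$

Then $k\asymp N_n$ and $H_n=r\log k+O(1)$. By (7) and Lemma 7, $|\Gamma_k|_{H_n}\le e^{\beta L+o(L)}$.

Take $G=e^{-(\beta+\eta)L}\Gamma_k$. Then $|G|_{H_n}\to0$ and $n\|K(p_0G)\|_2^2\to0$. Since $\|\Gamma_k\|_1\ge|\Gamma_k|_0/(2k+1)$,

$$\|G\|_1^2=n^{-(\beta+\eta)/\{\beta+1/(\alpha d)\}+o(1)}.$$

Apply Lemma 6 and let $\eta\to0$. The limiting exponent $\beta/\{\beta+1/(\alpha d)\}$ equals $\kappa(d)$. □

6.6. *Proof of Theorem* 4.

*Lower bounds.* For (a), use Lemma 6 with $p_0=1$ and $G=\varepsilon_0N_n^{-r\nu_0}\cos\nu_0x$. For (b), use $G=\exp(-CN_n^{rd})\cos(\nu_0x)/p_0$ with $C$ large. In both cases $K(p_0G)=0$. We obtain $R_n(\mathscr P)\ge C^{-1}N_n^{-2r\nu_0}$ and $R_n(\mathscr U)\ge\exp(-CN_n^{rd})$, respectively.

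*Upper bounds.* Put $Q=(\log n)/4$ and $L=Q/\log Q$, so that $H\sim r\log\log n$. By Lemma 1, for large $n$ the event $\delta(p,\hat p_n)>e^{-Q}$ has probability at most $n^{-1/3}$, which is negligible for both assertions. By (9), it suffices to bound $|g|_0$ along an arbitrary sequence of pairs $p=e^f$, $\tilde p=e^{f+g}$ in $\mathscr P$ with $\delta(p,\tilde p)\le e^{-Q}$. We may assume that $|g|_0\ge e^{-L}$, since otherwise both bounds hold already.

Write $\tilde p-p=P+\xi$, where $P$ contains the frequencies outside $\Lambda$. Then $P$ is a real trigonometric polynomial of degree at most $\nu_1$, and

$$|\xi|_0+|\xi'|_0=O(e^{-Q}),\qquad|P|_0\asymp|g|_0.$$

Fix $0<\eta<1/6$. We use the following observation twice.

$(*)$ Let $2\eta H\le u\le H$, and let $A,B,h$ be real. Suppose that $\log|A|_u$ and $\log|B|_u$ are at most $O(L)$, that $\log|A|_0$ and $\log|B|_0$ are at least $-O(L)$, and that $\log|h|_u\le L$. If $V=A'B-AB'+hAB$ satisfies $|V|_0=O(e^{-Q})$, then eventually $|h|_{u-2\eta H}<eL$.

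Indeed, if the conclusion fails along a subsequence, Lemma 4 supplies a height $y\le u-\eta H$ at which $h$ is large. By Lemma 2(ii), $\log|V|_y\ge-O(L)$. Convexity between $0$ and $u-1$ gives $\log|V|_y\le-\eta Q/2+O(L)$. These bounds conflict because $L=o(Q)$.

*Step 1: bounding $g$ on a strip.* Let $T_0=\prod_{\nu>0,\ \nu\notin\Lambda}(\partial^2+\nu^2)$, and take $A=T_0\tilde p/\tilde p$, $B=T_0p/p$ and $h=g'$. Since $\int\tilde pA=\int pB\ge1$, we have $|A|_0,|B|_0\ge1$. The upper bounds at $u=H$ follow from (12). As $T_0P=0$, on the real line

$$p\tilde p\,V=(T_0\xi)'\,T_0p-T_0\xi\,(T_0p)'=O(e^{-Q}).$$

By $(*)$, $|g'|_{(1-2\eta)H}<eL$. The mean of $g$ on each horizontal line is the bounded number $g[0]$, so $|g|_{(1-2\eta)H}=O(L)$.

*Step 2: bounding $f$ on a strip.* Take $A=e^g-1$, $B=P$, $h=f'$ and $u=(1-2\eta)H$. Step 1 gives the required bound on $A$. Since $pA=P+\xi$, we have $pV=\xi'P-\xi P'=O(e^{-Q})$ on the real line. By $(*)$, $|f|_{(1-4\eta)H}=O(L)$.

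*Step 3: removing $\xi$.* By Steps 1 and 2, the functions $p$, $\tilde p$, $1/\tilde p$ and $\xi$ are at most $e^{O(L)}$ up to height $(1-4\eta)H$. Convexity applied to $\xi$ gives $|\xi/\tilde p|\le e^{-\eta Q/2}$ on $|\operatorname{Im}z|\le(1-5\eta)H$. On this strip,

$$\gamma=g+\log(1-\xi/\tilde p)$$

is holomorphic, periodic and real, and $e^\gamma=1+P/p$.

The polynomial $P$ has at most $2\nu_1$ zeros per period. Therefore $\gamma$ omits at least two of the values $2\pi ij$, $1\le j\le2\nu_1+2$. Schottky's theorem states that a holomorphic function on the unit disc that omits 0 and 1 is bounded on each smaller disc, in terms only of its radius and a bound at the center [Conway (1978), Chapter XII]. Apply it to an affine transform of $\gamma$ on discs of radius $(1-5\eta)H$ with real centers. We obtain

$$|\gamma|_v\le C_\eta,\qquad v=(1-6\eta)H. \tag{21}$$

*Conclusion for* (a). A nonzero real trigonometric polynomial with no frequencies $|\nu|<\nu_0$ has at least $2\nu_0$ sign changes per period, by the Sturm–Hurwitz theorem. Hence $P$, and with it $\gamma$, vanishes at distinct points $x_1,\dots,x_{2\nu_0}$ of the circle. The maximum principle for the periodic function $\gamma(z)/\prod_j\sin\{(z-x_j)/2\}$ and (21) give

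$$|\gamma|_0\le C_\eta\{\sinh(v/2)\}^{-2\nu_0}=(\log n)^{-r\nu_0(1-6\eta)+o(1)}.$$

Since $|g-\gamma|_0=O(e^{-Q})$ and $\eta$ is arbitrary, (a) follows.

*Conclusion for* (b). On a small neighborhood of $p_0$ we have $|f[d]|\ge c_0>0$. The function $\phi(x)=\operatorname{Re}f(x+iv)$ has bounded mean, and $\phi[d]=f[d]\cosh dv$. Its negative part therefore satisfies $\int\phi^-\ge C^{-1}e^{dv}$ for large $n$.

On the line $\operatorname{Im}z=v$, (21) gives $|P|\le C_\eta e^{\phi}$, and trivially $|P|\le Ce^{\nu_1v}$. Hence

$$\int\log|P(x+iv)|\le O(v)-C^{-1}e^{dv}.$$

Factoring $P$ and using Jensen's formula gives $|P|_v\le4^{\nu_1}\exp\int\log|P(x+iv)|$. Thus

$$|g|_0\le C|P|_0\le C|P|_v\le\exp\{-(\log n)^{rd(1-6\eta)+o(1)}\}.$$

Letting $\eta\to0$ proves (b). □
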